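# Privacy Budgeting with Private Comparisons: Asymptotically Optimal Competitive Ratios for Small Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—A machine learning platform that assigns private datablocks to queries must spend privacy budget just to learn which assignments are valuable. Li, Xiang, Zhou and Peng state a competitive ratio of $1+\ln\theta$ for this problem, where the value per unit of privacy cost lies in $[1,\theta]$. Their proof leaves out the comparison noise and the per-query access limits, and it charges comparison costs to the offline optimum. We remove these three restrictions and determine the asymptotically best ratio. We assume pure differential privacy, inputs fixed in advance, and schedulers that treat valuation and training as black boxes. Let $\kappa$ bound the normalized sensitivity of the values and let $N$ bound the contention. Suppose that query costs vanish relative to budgets, $N\to\infty$ and $\kappa\ln N\to\beta<\infty$. Without access limits, the optimal ratio tends to**

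$$\int_1^\infty \frac{\min\{\theta,\ y+\sqrt{2\beta y}\}}{y^2}\,dy\ \le\ 1+\ln\theta+2\sqrt{2\beta}.$$

**This equals $1+\ln\theta$ exactly when $\beta=0$. We also find the exact limit when queries have access limits and blocks may be withdrawn. The upper bounds have explicit finite-parameter versions.**

***Index Terms*—Differential privacy, online algorithm, competitive ratio, sparse vector technique**

## I. Introduction

Machine learning platforms train many models on data that keeps arriving. To provide differential privacy [2] indefinitely, a platform can divide the data into blocks and give each block its own privacy budget [3]. A budget is never replenished, so it should go to the queries that benefit most from the block.

Li, Xiang, Zhou and Peng [1] formulate this as an online assignment problem. They point out what separates it from a knapsack problem: the value of a block to a query depends on private data. Comparing values therefore consumes the resource being allocated. Their main result, Theorem 4 of [1], states a competitive ratio of $1+\ln(U/L)$ for small queries whose value per unit cost lies in $[L,U]$.

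That number cannot be lowered, even without privacy [6], but the guarantee attached to it can be strengthened. The proof in [1] treats noisy comparisons as exact. It makes the offline optimum pay for comparisons too. It also treats blocks separately, which requires that access limits never bind. We ask what ratio holds with all three restrictions removed.

There are two difficulties. First, cheap comparisons admit poor queries, while accurate ones leave little budget for training. We use a filter that randomly selects its own comparison fee, so that the expected value of an admission covers its expected total charge, up to a small error. Second, a query with an access limit must rank blocks without charging the ones it does not use. We do this by running the filter inside a descending auction.

Our contributions are as follows. They concern pure differential privacy, black-box schedulers and inputs fixed in advance, under the bounds on cost, value, sensitivity and contention in Section IV.

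- We give a private online algorithm with an explicit competitive ratio against an optimum that sees all values for free (Theorems 1 and 2). Access limits are allowed.
- We prove a matching lower bound as the contention $N$ grows and $\kappa\ln N\to\beta<\infty$ (Theorem 3). With access limits, the matching bound uses blocks that are withdrawn without notice.
- We obtain the exact limiting ratio for vanishing query costs (Theorem 4). For fixed $\beta$ and large $U/L$, it is $1+\ln(U/L)+2\sqrt{2\beta}+o(1)$. Thus private comparisons cost only an additive term.

## II. Related Work

Three lines of work bear on the problem.

### A. Privacy Budgeting

Sage [3] accounts for privacy block by block, and later systems schedule these budgets for fairness or efficiency [4], [5]. Our model comes from [1], where the values are themselves private. Khoshmehr and Beltran [10] give a competitive analysis of the budget spent in answering a query stream. Yang *et al.* [9] study private online allocation in which the privacy parameter is separate from the allocated resource. We know of no earlier tight competitive ratio when noisy comparisons and service draw on one budget.

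### B. Online Allocation

Zhou, Chakrabarty and Lukose [6] obtain the optimal ratio $1+\ln(U/L)$ for one knapsack with small items. Sun *et al.* [8] come within an additive one of optimal for fractional multiple knapsacks. Ma and Simchi-Levi [7] obtain tight ratios for matching with known price sets, including intervals. All of these observe values for free. At $\beta=0$ our formulas reduce to the non-private ratios of [6] and [7], and we claim no novelty for those values. Our upper bound follows the primal-dual pattern of [7], [19], and the use of unpredictable departures in the lower bound comes from online matching.

### C. Private Selection

Our filter is an exponential mechanism [13]. Rejections are made free by the sparse vector argument [11], with one threshold perturbation shared among many acceptances as in [12]. Outcome-dependent charges follow the ex-post view of [14]. The closest mechanisms are the adaptive sparse vector of Ding *et al.* [15] and the ex-post Above-Threshold of Ghazi *et al.* [16], which also uses one-sided noise. Our lower bound is related to the correlation arguments for private selection in [17] and to the score attack of [18]. What we add is a fee distribution and a hard input distribution that match in the competitive ratio, constants included.

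## III. Preliminaries

### A. Differential Privacy

**Definition 1 (Differential Privacy).** *A mechanism $\mathcal M$ is $\epsilon$-differentially private for a block if $\Pr[\mathcal M(D)\in S]\le e^{\epsilon}\Pr[\mathcal M(D')\in S]$ for every event $S$ and all databases $D,D'$ that differ in one record of that block.*

### B. Online Algorithms

An input $\sigma$ is a finite sequence, fixed in advance and revealed one query at a time. Decisions cannot be changed later.

**Definition 2 (Competitive Ratio).** *The competitive ratio $CR$ of a randomized algorithm is the least number such that $OPT(\sigma)\le CR\cdot\mathbb E[ALG(\sigma)]$ for all admissible $\sigma$.*

We write $z^+=\max\{z,0\}$.

## IV. Architecture and Formulation

### A. The Platform

Block $D_i$ arrives with budget $\epsilon_{gi}$. Query $Q_j$ has a public cost $\epsilon_j>0$, a public integer access limit $c_j\ge1$, and a public pool $E_j$ of available blocks. The significance of $D_i$ to $Q_j$ is $p_{ij}=\epsilon_j\rho_{ij}$.

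The scheduler reads $\rho_{ij}$ for $i\in E_j$ and assigns at most $c_j$ blocks, possibly none. The query then runs a training routine that reads only those blocks and is $\epsilon_j$-differentially private for each. The *transcript* contains all assignments and training outputs.

### B. Problem Formulation

The benchmark is problem (5) of [1], in which nothing is paid for comparisons:

$$
OPT=\max\sum_j\sum_{i\in E_j}p_{ij}x_{ij}\quad\text{s.t.}\quad \sum_{j:\,i\in E_j}\epsilon_jx_{ij}\le\epsilon_{gi},\quad \sum_{i\in E_j}x_{ij}\le c_j,\quad x_{ij}\in\{0,1\}. \tag{1}
$$

The first two assumptions are those of [1], with values scaled so that $L=1$ and $U=\theta>1$.

**Assumption 1.** *$\epsilon_j\le\gamma\,\epsilon_{gi}$ whenever $i\in E_j$.*

**Assumption 2.** *$1\le\rho_{ij}\le\theta$.*

The third makes explicit the sensitivity bound that the Laplace noise in [1] presupposes. The fourth bounds contention. Section VII explains why a bound of this kind is needed.

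**Assumption 3.** *Given the transcript so far, $\rho_{ij}$ is a function of $D_i$. Changing one record changes it by at most $\kappa\epsilon_j/2$, where $\kappa>0$.*

**Assumption 4.** *For some $N\ge1$, every block has $\sum_{j:\,i\in E_j}\epsilon_j\le N\epsilon_{gi}$, and every query has $|E_j|\le Nc_j$.*

For example, if each $\rho_{ij}$ has sensitivity $\Delta$ and all costs are at least $\epsilon$, one may take $\kappa=2\Delta/\epsilon$. The parameters $\gamma,\theta,\kappa,N$ are known to the scheduler.

**Definition 3 (Private Scheduler).** *A scheduler is private if it sees the data only through the numbers $\rho_{ij}$ and the training outputs, and its transcript is $\epsilon_{gi}$-differentially private for every block $D_i$. This must hold for all significance functions and training routines allowed above.*

We study two settings. In the *unlimited* setting, it is known that $c_j\ge|E_j|$ for every query. In the *limited* setting, the limits and pools are arbitrary, so blocks may also be withdrawn.

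## V. Privacy Budgeting: Ratios and Prices

This section defines the target ratios and the prices used to reach them. For $s\ge0$, let

$$H(y)=\min\{\theta,\ \max\{1,y\}+s\sqrt y\},$$

$$R_0(\theta,s)=\int_1^\infty\frac{H(y)}{y^2}\,dy,\qquad R_1(\theta,s)=\max_{0<u\le1}\frac{\int_u^\infty H(y)y^{-2}\,dy}{1/u+\ln u}. \tag{2}$$

The maximum exists because the quotient is continuous, tends to $1$ as $u\to0$, and equals $R_0>1$ at $u=1$. Both ratios are continuous in $s$. Indeed, changing $s$ by $d$ changes the numerator by at most $2|d|/\sqrt u$, and the denominator is at least $1/(2u)$.

Direct integration gives

$$R_0=\begin{cases}\theta,&\theta\le1+s,\\ 1+\ln Y+s\,(2-Y^{-1/2}),&\theta>1+s,\text{ where }Y+s\sqrt Y=\theta.\end{cases} \tag{3}$$

Let $R=R_0$ in the unlimited setting and $R=R_1$ in the limited setting. Define the continuous nondecreasing function

$$V(y)=H(y)-R\,(1-y)^+.$$

In the unlimited setting, put $y_0=1$. In the limited setting, let $y_0$ be the unique zero of $V$ in $(0,1)$. Each block will carry a *level* $v$, and its budget will have unit price

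$$T(v)=\min\{y\ge y_0: V(y)\ge v\},\qquad 0\le v\le\theta.$$

The function $T$ is nondecreasing and satisfies $V(T(v))=\max\{v,V(y_0)\}$. In particular,

$$v<\theta\ \text{ and }\ y=T(v)>1\quad\Longrightarrow\quad v=H(y)=y+s\sqrt y. \tag{4}$$

**Lemma 1.**

*(a) $\max\{H(1),\,1+\ln\theta\}\le R_0\le1+\ln\theta+2s$, and $R_0=1+\ln\theta$ if and only if $s=0$.*

*(b) In both settings, $\int_0^\theta dv/T(v)=R$ and $1/e\le T(v)\le\theta$.*

*(c) $R_0\le R_1\le R_0+4(1+s)^2/R_0$.*

*Proof.* (a) For $y\ge1$, we have $H(y)\ge H(1)$ and
$$\min\{\theta,y\}\le H(y)\le\min\{\theta,y\}+s\sqrt y.$$
The left inequality is strict on $[1,\theta)$ when $s>0$. Integrate against $y^{-2}$.

(b) Writing $1/T(v)=\int_{T(v)}^\infty y^{-2}dy$ and exchanging the integrals gives
$$\int_0^\theta\frac{dv}{T(v)}=\int_{y_0}^\infty\frac{V(y)}{y^2}\,dy.$$
In the unlimited setting this is $R_0$. For the limited setting, use
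$$1/u+\ln u=1+\int_u^1(1-y)y^{-2}\,dy. \tag{5}$$
By (2) and (5), $\max_{0<u\le1}\int_u^\infty V(y)y^{-2}dy=R_1$. This maximum occurs at $y_0$, where $V$ changes sign, which proves the identity.

In the limited setting, $V(y)\ge R(\min\{y,1\}-y_0)$ for $y\ge y_0$. Integration gives $R\ge R\ln(1/y_0)$, so $y_0\ge1/e$. In both settings $V(\theta)=\theta$, so $T\le\theta$.

(c) Taking $u=1$ gives $R_0\le R_1$. By (b),
$$R_1-R_0=\int_{y_0}^1\frac{V(y)}{y^2}\,dy\le e^2\int_0^\infty(1+s-R_1r)^+dr=\frac{e^2(1+s)^2}{2R_1}\le\frac{4(1+s)^2}{R_0}.\qquad\square$$

## VI. Privacy Budgeting for Growing Databases

We first describe the filter and the scheduler. We then prove their guarantees and show that the ratio is asymptotically optimal.

### A. An Online Budgeting Algorithm

Fix an accuracy parameter $\eta\in(0,1/8)$. The auction uses the bids
$$\mathcal B=\{(1+\eta)^r-1:r=0,1,\dots\}\cap[0,\theta],\qquad K=|\mathcal B|\le1+\frac{\ln(1+\theta)}{\ln(1+\eta)}.$$
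Choose $\Lambda\ge1$ and use $s=\sqrt{2\kappa\Lambda}$ in Section V. We require

$$e^{\Lambda}\ge\frac{KN(R+s)}{\eta^2},\qquad \gamma\le\frac{\eta^2}{(R+s)^2}. \tag{6}$$

By Lemma 1, $R+s$ grows at most polynomially in $\Lambda$, so the first condition can always be met. The second specifies how small the queries must be. Put $a=e^{-\Lambda}/\eta$ and $B_i=(1-2\eta)\epsilon_{gi}$.

The filter either rejects, written $\bot$, or returns a relative fee $\ell\ge0$.

---

**Algorithm 1: Filtering with a Random Fee**

**Input:** Score $t\in\mathbb R$; price $y>0$.

**Output:** $\bot$ or a fee $\ell$.

1. Set $h=s/\sqrt y$ and $A=a\sqrt{y/\kappa}$.
2. Set $g_t(\ell)=\exp\big((\ell(t-y)-y\ell^2/2)/\kappa\big)$ and $C(t)=1+A\int_0^hg_t(\ell)\,d\ell$.
3. Return $\bot$ with probability $1/C(t)$. The remaining probability has density $Ag_t(\ell)/C(t)$ on $\ell\in[0,h]$.

---

**Algorithm 2: Online Budgeting**

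**Input:** The arriving blocks and queries.

**Output:** Assignment $\{x_{ij}\}$, initially zero.

When $D_i$ arrives, set $v_i=0$. Draw an independent secret exponential variable $Z_i$ with mean $\kappa/(2\eta\epsilon_{gi})$. The block is *active* while $v_i<\theta$.

When $Q_j$ arrives, go through $b\in\mathcal B$ in decreasing order. For each $b$, visit the active blocks $i\in E_j$ with $x_{ij}=0$ in index order, and do the following.

1. Set $y=T(v_i)$ and $\tilde\rho_{ij}=\rho_{ij}-\epsilon_jZ_i$.
2. If $y+b/R\le1$, set $\ell=0$. Otherwise, obtain $\ell$ from Alg. 1 with score $\tilde\rho_{ij}-b/R$ and price $y$.
3. If $\ell\ne\bot$, set $x_{ij}=1$ and $b_{ij}=b$. Record the *charge* $q=(1+\ell)\epsilon_j$ and increase $v_i$ by $Ryq/B_i$.

Stop as soon as $c_j$ blocks are assigned, or when the bids run out. Train on the assigned blocks.

---

### B. Proofs

**Lemma 2.** *Alg. 1 has the following properties.*

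*(a) Let $t-\kappa\epsilon\le t'\le t$. Rejection is no more likely at $t$ than at $t'$. The density of fee $\ell$ at $t$ is at most $e^{\ell\epsilon}$ times its density at $t'$.*

*(b) Define the surplus as $t-y(1+\ell)$ on acceptance and $0$ on rejection. Its expectation is at least $-as\sqrt y$.*

*(c) If $t\ge y+s\sqrt y$, the rejection probability is at most $\eta$.*

*Proof.* (a) The function $C$ is increasing, and $g_t(\ell)/g_{t'}(\ell)=e^{\ell(t-t')/\kappa}$.

(b) Since $\kappa\,\partial_\ell g_t(\ell)=(t-y(1+\ell))g_t(\ell)$, the expected surplus is
$$\frac{\kappa A\,(g_t(h)-1)}{C(t)}\ge-\kappa A=-a\sqrt{\kappa y}\ge-as\sqrt y.$$

(c) As $C$ is increasing, it suffices to take $t=y(1+h)$. Then $g_t(\ell)=\exp(\Lambda-y(h-\ell)^2/(2\kappa))$. Using $\Lambda\ge1$ and $\int_0^1e^{-r^2}dr>1/\sqrt2$, we obtain
$$C(t)\ge Ae^\Lambda\sqrt{2\kappa/y}\int_0^{\sqrt\Lambda}e^{-r^2}dr\ge ae^\Lambda=1/\eta.\qquad\square$$

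**Lemma 3.** *Under Assumption 1 and (6), the charges to $D_i$ sum to at most $(1-\eta)\epsilon_{gi}$ in every run.*

*Proof.* Let the charges be $q_1,\dots,q_n$, made at levels $v^{(1)}<\dots<v^{(n)}<\theta$ and prices $y^{(1)}\le\dots\le y^{(n)}$. For $r<n$, the update rule gives
$$\int_{v^{(r)}}^{v^{(r+1)}}\frac{dv}{T(v)}\ge\frac{Rq_r}{B_i}\cdot\frac{y^{(r)}}{y^{(r+1)}}.$$
Lemma 1(b) then yields $\sum_{r<n}q_r\,y^{(r)}/y^{(r+1)}\le B_i$. Since $1-z\le\ln(1/z)$,
$$\sum_{r\le n}q_r\le B_i+\Big(1+\ln\frac{y^{(n)}}{y^{(1)}}\Big)\max_rq_r.$$
By Lemma 1, the bracket is at most $2+\ln\theta\le2R$. Also $q_r\le(1+s\sqrt e)\gamma\epsilon_{gi}\le2(R+s)\gamma\epsilon_{gi}$. By (6), their product is at most $4\eta^2\epsilon_{gi}\le\eta\epsilon_{gi}$. $\square$

**Theorem 1.** *Under Assumptions 1 and 3 and condition (6), Alg. 2 is a private scheduler. This holds even if all filter outcomes are published and the queries are chosen adaptively from the transcript.*

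*Proof.* Let $D_i,D_i'$ differ in one record. Fix all other blocks and their variables $Z_{i'}$. Fix a transcript that includes the filter outcomes. It determines all levels, prices and charges, and which filter calls occur.

Compare its density under $(D_i,Z_i)$ with its density under $(D_i',Z_i+\kappa/2)$. By Assumption 3, a score $t$ for the pair $(i,j)$ becomes some $t'\in[t-\kappa\epsilon_j,t]$. By Lemma 2(a), a rejection contributes at most $1$ to the density ratio, and a fee $\ell$ contributes at most $e^{\ell\epsilon_j}$. Each training run on $D_i$ contributes at most $e^{\epsilon_j}$. All other factors agree. By Lemma 3, the ratio is at most $e^{(1-\eta)\epsilon_{gi}}$.

The density of $Z_i$ at any $z\ge0$ is $e^{\eta\epsilon_{gi}}$ times its density at $z+\kappa/2$. Integrating over $Z_i$, and then over the other secret variables, gives the bound $e^{\epsilon_{gi}}$. $\square$

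**Theorem 2.** *Under Assumptions 1–4 and condition (6), Alg. 2 has competitive ratio at most $R/(1-8\eta)$ against (1). Here $R=R_0(\theta,\sqrt{2\kappa\Lambda})$ in the unlimited setting and $R=R_1(\theta,\sqrt{2\kappa\Lambda})$ in the limited setting.*

*Proof.* Let $\bar v_i$ be the final level of $D_i$, and put
$$\Phi=\sum_{i,j}\epsilon_jb_{ij}x_{ij},\qquad\Psi=\sum_i\epsilon_{gi}\bar v_i.$$
We compare $\Phi+\Psi$ first with $ALG$ and then with $OPT$. Until the last step, expectations are conditional on all the $Z_i$.

*Step 1: the algorithm's value.* For each assignment, consider
$$\epsilon_j\big(\rho_{ij}-b_{ij}/R-y(1+\ell)\big).$$
By the update rule, these terms sum to $ALG-(\Phi+(1-2\eta)\Psi)/R$.

An assignment made without the filter has a nonnegative term, because $y+b/R\le1\le\rho_{ij}$. Since $\rho_{ij}\ge\tilde\rho_{ij}$, Lemma 2(b) shows that each filter call contributes at least $-\epsilon_jas\sqrt y$ in expectation, given the past. Let $X$ be the sum of $\epsilon_jas\sqrt y$ over all calls. Then
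$$\mathbb E[ALG]\ge\mathbb E[\Phi+(1-2\eta)\Psi]/R-\mathbb E[X].$$

Each pair $(i,j)$ causes at most $K$ calls, and $KNa(R+s)\le\eta$ by (6). We split $X$ by price.

- If $y>1$, then $s\sqrt y\le\bar v_i$ by (4). By Assumption 4, these calls contribute at most $KNa\Psi\le\eta\Psi/R$.
- Suppose $Q_j$ finds $m_j$ active blocks with price at most $1$. Each would be accepted at bid $0$, so $Q_j$ receives at least $\min\{c_j,m_j\}\ge m_j/N$ blocks. Its calls on these $m_j$ blocks contribute at most $Kas\,m_j\epsilon_j$. This is at most $\eta$ times the value obtained from $Q_j$.

Hence $X\le\eta\Psi/R+\eta\,ALG$, and
$$(1+\eta)R\,\mathbb E[ALG]\ge(1-3\eta)\,\mathbb E[\Phi+\Psi]. \tag{7}$$

*Step 2: one pair.* For $i\in E_j$, define $\hat b_{ij}$ as follows. It is $b_{ij}$ if $x_{ij}=1$. Otherwise, it is the bid of the last assignment to $Q_j$ if that query received $c_j$ blocks, and $0$ if it did not. Let $v$ be the level of $D_i$ when $Q_j$ arrives, and put $w_{ij}=\max\{v,V(y_0)\}$. We claim that, given the past,
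$$\mathbb E[\hat b_{ij}]+w_{ij}\ge\tilde\rho_{ij}-3\eta\rho_{ij}. \tag{8}$$

This is clear if $d=\tilde\rho_{ij}-w_{ij}\le0$. Otherwise $v<\theta$, so the block is active and $w_{ij}=V(y)$ for $y=T(v)$. Let $b$ be the largest bid not exceeding $d$. The spacing of $\mathcal B$ gives $b\ge d-\eta(1+d)\ge d-2\eta\rho_{ij}$.

The event $\hat b_{ij}<b$ requires that the filter be called on $D_i$ at bid $b$ and reject. Such a call has $b>R(1-y)$, and hence $b\ge R(1-y)^+$. It also has $H(y)<\theta$. For $y>1$ this follows from (4), and for $y\le1$ it follows from $\theta\ge b+V(y)>H(y)$. The score of the call therefore satisfies
$$\tilde\rho_{ij}-b/R\ \ge\ V(y)+(1-1/R)\,b\ \ge\ H(y)-(1-y)^+\ =\ y+s\sqrt y.$$
By Lemma 2(c), $\mathbb E[\hat b_{ij}]\ge(1-\eta)b\ge d-3\eta\rho_{ij}$. This proves (8).

*Step 3: summing over the optimum.* Fix an optimal solution $x^*$ of (1). In every run,
$$\sum_ix^*_{ij}\hat b_{ij}\le\sum_ix_{ij}b_{ij},\qquad\sum_jx^*_{ij}\epsilon_jw_{ij}\le\epsilon_{gi}\bar v_i. \tag{9}$$

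The first inequality is immediate if $Q_j$ received fewer than $c_j$ blocks. Otherwise, the blocks used only by $x^*$ are no more numerous than those used only by $x$. Each of the latter has a bid at least as large as the last bid.

The second inequality follows from the feasibility of $x^*$ if $\bar v_i\ge V(y_0)$. Otherwise we are in the unlimited setting, and the price of $D_i$ was always $1$. The block then served every query whose pool contained it, so $B_i\bar v_i\ge R\sum_jx^*_{ij}\epsilon_j$. This suffices because $w_{ij}=H(1)\le R$.

*Step 4: averaging over the $Z_i$.* By (6) and $\kappa\le s^2/2$, we have $\mathbb E[\epsilon_jZ_i]\le\gamma\kappa/(2\eta)\le\eta$. Thus $\mathbb E[\tilde\rho_{ij}]\ge(1-\eta)\rho_{ij}$. Now (8) and (9) give $\mathbb E[\Phi+\Psi]\ge(1-4\eta)OPT$. Together with (7),
$$R\,\mathbb E[ALG]\ge\frac{(1-3\eta)(1-4\eta)}{1+\eta}\,OPT\ge(1-8\eta)\,OPT.\qquad\square$$

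### C. A Matching Lower Bound

In this subsection, every budget is $1$ and every cost is $\epsilon=1/k$, where $k=\lceil1/\gamma\rceil$. We first show that any private scheduler must divide its budget between selection and training.

Fix a block $D_i$, the public parameters, and the significances of all other blocks. Let all training routines output $0$. Write $P_\rho(x)$ for the probability that $D_i$ gets assignment vector $x$ when its vector of ratios is $\rho$, and put $|x|=\sum_jx_j$.

**Lemma 4.** *For a private scheduler and vectors $\rho,\rho'$ with entries in $[1,\theta]$ and $\|\rho-\rho'\|_\infty\le\kappa\epsilon/2$,*
$$P_{\rho'}(x)\ge e^{\epsilon|x|-1}P_\rho(x).$$
*In particular, $|x|\le k$ almost surely.*

*Proof.* Let one record of $D_i$ be a bit. Let the ratios be $\rho$ if the bit is $0$ and $\rho'$ if it is $1$. A query that is assigned $D_i$ outputs the bit with probability $e^\epsilon/(1+e^\epsilon)$, and its complement otherwise. Other queries output $0$. These choices are admissible.

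Consider the event that the assignment vector is $x$ and all outputs are $0$. For the two values of the bit, it has probabilities
$$P_\rho(x)\,e^{\epsilon|x|}(1+e^\epsilon)^{-|x|}\quad\text{and}\quad P_{\rho'}(x)(1+e^\epsilon)^{-|x|}.$$
Apply Definition 1. For the last statement, take $\rho'=\rho$. $\square$

**Theorem 3.** *Fix $\theta>1$ and $\beta\in[0,\infty)$. Let $N\to\infty$ and $\kappa\ln N\to\beta$, with $\gamma>0$ arbitrary. Under Assumptions 1–4, every sequence of private schedulers satisfies $\liminf CR\ge R_0(\theta,\sqrt{2\beta})$, even for one block that is never withdrawn. In the limited setting, $\liminf CR\ge R_1(\theta,\sqrt{2\beta})$.*

*Proof.* Put $s=\sqrt{2\beta}$, and note that $\kappa\to0$. For the first claim, take $m=1$ block and $u=1$. For the second, take $m=\lfloor N\rfloor$ blocks and let $u$ be a maximizer in (2). Fix a grid $u=u_0<u_1<\dots<u_M=\theta$ and put $u_{M+1}=\infty$. Define
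$$f_t=\frac u{u_t}-\frac u{u_{t+1}},\qquad\mu_t=\max\{1,u_t\}.$$
All $o(1)$ terms below refer to this fixed grid.

*The input.* Phase $t=0,\dots,M$ has $n_t=\lfloor f_t\lfloor N\rfloor k\rfloor$ queries, each with limit $1$. Each block independently draws a last phase $\tau_i$ with $\Pr[\tau_i=t]=f_t$. It is in the pool during phases $0,\dots,\tau_i$. The input ends when the pool would become empty, so for $m=1$ the input simply stops after phase $\tau_1$.

For a query $j$ in phase $t=t(j)$, let
$$\xi_{ij}=\mu_t+W_i+\sqrt{\kappa u_t}\,G_{ij},\qquad\rho_{ij}=\min\{\theta,\max\{1,\xi_{ij}\}\}.$$
Here the $G_{ij}$ are standard normal, $W_i$ is exponential with mean $\sqrt\kappa$, and all variables are independent. Assumptions 1, 2 and 4 hold for every outcome.

*Step 1: one block.* Condition on $\tau_i=M$ and on all variables of the other blocks, and drop the index $i$. Let $\phi$ be the density of $\omega=(W,G)$. For an assignment vector $x$, define $\omega^x$ by
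$$W\mapsto W+\kappa\epsilon/2,\qquad G_j\mapsto G_j-x_j\,\epsilon\sqrt{\kappa/u_{t(j)}}.$$
Every $\xi_j$ moves by $\pm\kappa\epsilon/2$, so Lemma 4 applies. For each $x$, this map is a translation of the support of $\phi$ into itself. Hence
$$1\ge\sum_x\int\phi(\omega^x)P_{\rho(\omega^x)}(x)\,d\omega\ \ge\ \mathbb E\Big[\frac{\phi(\omega^x)}{\phi(\omega)}\,e^{\epsilon|x|-1}\Big].$$
The density ratio is given by
$$\ln\frac{\phi(\omega^x)}{\phi(\omega)}=-\frac{\epsilon\sqrt\kappa}{2}+\epsilon\sum_jx_j\,\frac{\xi_j-\mu_{t(j)}-W-\kappa\epsilon/2}{u_{t(j)}}.$$
Apply Jensen's inequality, using $\epsilon|x|\le1$ and $\mathbb E[W]=\sqrt\kappa$. This gives
$$\epsilon\,\mathbb E\sum_jx_j\Big(1+\frac{\xi_j-\mu_{t(j)}}{u_{t(j)}}\Big)\le1+o(1). \tag{10}$$

We may replace $\xi_j$ by $\rho_j$ in (10). To see this, note that $x$ is independent of $\xi$ given $(W,\rho)$. If $\rho_j>1$, then $\xi_j\ge\rho_j$. If $\rho_j=1$, then $\xi_j$ is a normal variable of mean at least $1$, conditioned to be at most $1$. Its shortfall below $1$, measured in standard deviations, has density proportional to $e^{-cr-r^2/2}$ on $r\ge0$ for some $c\ge0$. The mean of this density is largest at $c=0$, where it is below $1$. Thus $\mathbb E[\xi_j\mid W,\rho]\ge\rho_j-\sqrt{\kappa\theta}$, and the replacement costs only $o(1)$.

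*Step 2: the online value.* For $j$ in phase $t$, we have $x_{ij}=0$ unless $\tau_i\ge t$, an event of probability $u/u_t$. Given this event, the input up to $Q_j$ has the same law as it has given $\tau_i=M$. Since the scheduler is online,
$$\mathbb E\big[x_{ij}(u_t+\rho_{ij}-\mu_t)\big]=u\,\mathbb E\Big[x_{ij}\Big(1+\frac{\rho_{ij}-\mu_t}{u_t}\Big)\,\Big|\,\tau_i=M\Big].$$
Multiply by $\epsilon$, sum over $i$ and $j$, and apply Step 1. Using $\mu_t-u_t=(1-u_t)^+$ and $\sum_ix_{ij}\le1$, we get
$$\mathbb E[ALG]\le m\Big(u+\sum_tf_t(1-u_t)^++o(1)\Big). \tag{11}$$
Here we used $\epsilon n_t\le f_tm$ when $m=\lfloor N\rfloor$. In the one-block case, every $(1-u_t)^+$ is zero.

*Step 3: the offline value.* Fix $\alpha\in(0,1/3)$. Call a pair $(i,j)$ *high* if $\sqrt\kappa\,G_{ij}\ge(1-\alpha)s$. A high pair in phase $t$ has $\rho_{ij}\ge(1-\alpha)H(u_t)$.

Pairs are high independently with a common probability $\pi$. If $\beta=0$, then $\pi=1/2$. Otherwise, the normal tail estimate gives $\pi=N^{-(1-\alpha)^2+o(1)}$. In either case, $N\pi\to\infty$.

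The offline solution serves each block with high queries from its last phase. For one block, the number of these queries is binomial with mean $n_t\pi$, and $n_t\pi/k\to\infty$. So there are at least $k$ of them with probability $1-o(1)$.

For $m=\lfloor N\rfloor$, at least $(1-\alpha)f_tm$ blocks have last phase $t$, with probability $1-o(1)$. Condition on such last phases. Process the queries of phase $t$ in order. Give each one, if possible, to one of these blocks that is high for it and holds fewer than $k$ queries.

Until $(1-2\alpha)f_tmk$ queries are placed, at least $\alpha f_tm$ of these blocks have room. Up to that time, each query fails with conditional probability at most $(1-\pi)^{\alpha f_tm}=o(1)$. The expected number placed is therefore at least $(1-2\alpha-o(1))f_tmk$. In both cases,
$$\mathbb E[OPT]\ge m\,(1-3\alpha-o(1))\sum_tf_tH(u_t). \tag{12}$$

*Step 4: the ratio.* We have $CR\ge\mathbb E[OPT]/\mathbb E[ALG]$. Combine (11) and (12), take the limit, and then let $\alpha\to0$:
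$$\liminf CR\ge\frac{\sum_tf_tH(u_t)}{u+\sum_tf_t(1-u_t)^+}.$$
Note that $f_t=u\int_{u_t}^{u_{t+1}}y^{-2}dy$, and that $H=\theta$ on $[\theta,\infty)$. As the grid is refined, (5) shows that the right side tends to the quotient in (2). $\square$

The two bounds combine into our main result.

**Theorem 4.** *Fix $\theta>1$ and $\beta\in[0,\infty)$. Let $CR^\star$ be the infimum of the competitive ratios of private schedulers under Assumptions 1–4. If $\gamma\to0$, $N\to\infty$ and $\kappa\ln N\to\beta$, then*
$$CR^\star\to\begin{cases}R_0(\theta,\sqrt{2\beta})&\text{in the unlimited setting,}\\ R_1(\theta,\sqrt{2\beta})&\text{in the limited setting.}\end{cases}$$

*Proof.* Theorem 3 gives the lower bounds. For the upper bounds, fix $\eta$ and take $\Lambda=\ln N+c$ for a constant $c$. Then $s\to\sqrt{2\beta}$ whatever the value of $c$, and $R$ converges by continuity. For a large enough $c$, both conditions in (6) eventually hold. Apply Theorems 1 and 2, and let $\eta\to0$. $\square$

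## VII. Comparison with Other Works

We compare our guarantee with Theorem 4 of [1] on the three points raised in the introduction.

**Noise.** The proof in [1] assumes that a query is admitted only if its true ratio exceeds the threshold. Consider one block and equal costs. Present a long run of queries of ratio $L$, followed by enough queries of ratio $U$ to fill the block. While budget remains, each low query passes the Laplace test of [1] with probability bounded away from zero. A long enough run therefore exhausts the block, and the ratio against (1) approaches $\theta$.

Some condition like Assumption 4 is thus needed, and the need is not specific to that algorithm. By Theorem 3 and (3), no private scheduler asymptotically beats $\theta$ once $\sqrt{2\beta}\ge\theta-1$. By Theorem 4 and Lemma 1(a), the limiting ratio in the unlimited setting is $1+\ln\theta$ exactly when $\beta=0$.

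**Comparison cost.** The analysis in [1] gives each query weight $\epsilon_j+\epsilon_0$ in the optimum as well as in the algorithm. For equal costs $\epsilon$, transferring its bound to (1) multiplies it by $1+\epsilon_0/\epsilon$, even if the noise is ignored. Our limiting ratio $R_0$ is measured against (1), includes the noise, and exceeds $1+\ln\theta$ by at most $2\sqrt{2\beta}$ for every $\theta$. For example, $\theta=20$ and $\beta=1/2$ give $R_0\approx5.52$, while the non-private optimum is about $4.00$.

**Access limits.** Alg. 2 of [1] visits blocks in random order and accepts fresh blocks without comparison. Take one query with $c_j=1$ and many fresh blocks, one of ratio $U$ and the rest of ratio $L$. Its ratio then approaches $\theta$, even without noise. Theorem 2 covers binding limits. By (3) and Lemma 1(c), both $R_0$ and $R_1$ equal $1+\ln\theta+2\sqrt{2\beta}+o(1)$ as $\theta\to\infty$ with $\beta$ fixed.

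One intermediate case is not determined exactly. If access limits bind but blocks are never withdrawn, our results place the optimal ratio asymptotically between $R_0$ and $R_1$. These differ by at most $4(1+\sqrt{2\beta})^2/(1+\ln\theta)$.

## VIII. Conclusion

We determined the limiting competitive ratio of black-box privacy budgeting when comparisons and training share a pure differential privacy budget. For small queries and large contention, the ratio depends only on $\theta$ and $\beta=\lim\kappa\ln N$. It is $R_0$ without access limits, and $R_1$ with access limits and withdrawals. Exact ratios for fixed $N$, for binding limits without withdrawals, and for approximate differential privacy are not settled here.

## References

[1] W. Li, L. Xiang, Z. Zhou, and F. Peng, "Privacy budgeting for growing machine learning datasets," in *IEEE INFOCOM*, 2021.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

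[3] M. Lécuyer, R. Spahn, K. Vodrahalli, R. Geambasu, and D. Hsu, "Privacy accounting and quality control in the Sage differentially private ML platform," in *SOSP*, 2019.

[4] T. Luo *et al.*, "Privacy budget scheduling," in *OSDI*, 2021, arXiv:2106.15335.

[5] P. Tholoniat *et al.*, "DPack: Efficiency-oriented privacy budget scheduling," arXiv:2212.13228.

[6] Y. Zhou, D. Chakrabarty, and R. Lukose, "Budget constrained bidding in keyword auctions and online knapsack problems," in *WINE*, 2008.

[7] W. Ma and D. Simchi-Levi, "Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios," *Operations Research*, vol. 68, pp. 1787–1803, 2020.

[8] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang, "Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging," arXiv:2010.00412, 2020.

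[9] J. Yang, X. Zhou, M. Mushsharat, and S. Ren, "Online allocation with differential privacy," arXiv:2611.17554, 2026.

[10] M. Khoshmehr and F. Beltran, "Residual privacy budgeting with weighted scarcity allocation for online query answering," arXiv:2608.22185, 2026.

[11] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, pp. 211–407, 2014.

[12] M. Lyu, D. Su, and N. Li, "Understanding the sparse vector technique for differential privacy," *Proc. VLDB Endow.*, vol. 10, 2017.

[13] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[14] K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu, "Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM," in *NeurIPS*, 2017.

[15] Z. Ding, Y. Wang, D. Zhang, and D. Kifer, "Free gap information from the differentially private sparse vector and noisy max mechanisms," arXiv:1904.12773, 2019.

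[16] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang, "Private hyperparameter tuning with ex-post guarantee," arXiv:2508.15183, 2025.

[17] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," in *FOCS*, 2017, arXiv:1704.03024.

[18] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

[19] N. Buchbinder, K. Jain, and J. Naor, "Online primal-dual algorithms for maximizing ad-auctions revenue," in *ESA*, 2007.
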